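\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\title{Queueing Analysis of Inference Pipelines with Dynamic Batching:
Latency Can Grow Exponentially with Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference services are often pipelines of GPU servers, each of which
forms batches dynamically. We study $n$ such servers in series. Arrivals
are Poisson, processing times are affine in the batch size, and an idle
server takes all of its waiting jobs. For identical deterministic stages,
we show that the mean latency is of order $n\log n$. We then prove that it
is exponential in $n$ in two other settings, however light the load. In
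the first, the stage parameters are uniformly bounded and processing times
are multiplied by i.i.d.\ nonconstant factors, bounded away from zero and
infinity, whose largest value leaves every stage underloaded. In the
second, which is our main result, processing times are deterministic and
every $K$ identical stages are followed by a slower one. For every stable
arrival rate and every sufficiently large $K$, the mean latency
asymptotically grows by a factor of order $K$ per period. Finally, we show
that any maximum batch size with sufficient throughput restores a
closed-form bound linear in $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A GPU processes inference jobs more efficiently in batches than one at a
time. Inoue \cite{Inoue} found that a batch of size $b$ takes a time close
to $\alpha b+\tau$, and analyzed the dynamic batching rule in which an
idle server takes all waiting jobs. For a single server this rule behaves
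well. It is stable at every arrival rate $\lambda<1/\alpha$ without any
tuning, and its mean latency has an accurate closed-form upper bound. The
experiments in \cite{Inoue} also indicate that a large maximum batch size
may be treated as infinite. Later work has obtained exact transforms for
single-server queues of this type \cite{Takine} and numerical methods for
their optimal control \cite{Xu}.

Many inference services, however, pass each job through several servers,
each forming its own batches \cite{InferLine,Devata}. The latency
requirement then applies to the whole pipeline. In order to use the
single-server theory here, one needs to know whether the latency of a
pipeline is comparable to the sum of the latencies of its stages in
isolation.

Known results on tandem queues suggest that it nearly is. With constant
service times, the total waiting time is that of the slowest stage alone,
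whatever the order of the stages \cite{Friedman}. With i.i.d.\
light-tailed service times, the latency of $n$ stages grows linearly
\cite{BBM}. When a job keeps the same light-tailed service time at every
stage \cite{Boxma,Kelly}, it can grow as $n\log n$ \cite{BLC}. In these
models the service requirements are given in advance. Under dynamic
batching they are created by congestion at earlier stages. Feedback of a
similar kind causes bus bunching \cite{Newell} and the bullwhip effect
\cite{Chen}, but we know of no result on how the latency of a dynamic
batching pipeline grows with its depth.

The purpose of this paper is to show that this growth can be exponential,
at loads arbitrarily far below capacity. Let $W_n$ be the stationary
latency through $n$ stages with Poisson arrivals and no maximum batch
size. We prove the following.
\begin{itemize}
\item[(i)] For identical deterministic stages with $\lambda\alpha<1$, we
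have $\E[W_n]=\Theta(n\log n)$ (Theorem \ref{thm:identical}).
\item[(ii)] Let processing times be multiplied by i.i.d.\ nonconstant
factors, which may be arbitrarily close to one. Under the boundedness and
load conditions of Assumption \ref{as:basic}, we have
$\E[W_n]=e^{\Theta(n)}$, whether or not the stages are identical
(Theorem \ref{thm:random}).
\item[(iii)] Random processing times are not needed for this. Take any two
deterministic servers with per-job times $\alpha<\alpha'<1/\lambda$, and
repeat $k$ times a block of $K$ stages of the first type followed by one
of the second. For every sufficiently large $K$, the mean latency lies
between $(cK)^k$ and $(CK)^k$ for all large $k$ (Theorem \ref{thm:main}).
\end{itemize}
In contrast, a maximum batch size with sufficient throughput gives a
closed-form bound linear in $n$ (Theorem \ref{thm:cap}). In particular, a
sufficiently deep and lightly loaded pipeline of type (ii) or (iii) is
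exponentially faster with batching turned off.

The mechanism behind (iii) is the following. A batch of size $b$ is slow
at every stage, so over $K$ stages it gathers a tightly packed platoon of
order $Kb$ jobs behind it. The slower stage then turns a fixed fraction of
the platoon into a single batch. The difficulty is to show that this
happens again and again. Equal batches that are evenly spaced pass through
the pipeline unchanged, so the traffic might settle into such a pattern.
The system is also not monotone in its input, which rules out the usual
stochastic comparisons. Our key idea is to couple two copies of the
pipeline and to follow the job after which they agree. If latency grew too
slowly, the output would be nearly a local function of the i.i.d.\
interarrival times. A Ramsey-type theorem of Alon and Feldheim \cite{AF}
then forces long stretches of small batches, in which the amplification
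restarts. This use of Ramsey theory is modeled on the lower bounds for
finitary colorings in \cite{HSW}.

Section \ref{sec:model} describes the model, and Section
\ref{sec:analysis} proves (i)--(iii). Section \ref{sec:cap} treats finite
maximum batch sizes, and Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

Jobs are indexed by $i\in\mathbb Z$. Job $i$ arrives at time $a_i$, where
$a_0=0$ and the gaps $X_i=a_i-a_{i-1}$ are i.i.d.\ exponential with rate
$\lambda>0$. Each job visits stages $l=1,2,\ldots$ in order. A stage has
one server and an infinite buffer. Whenever its server is free and jobs
are present, it starts a batch consisting of all of them, including any
that arrive at that instant. The jobs of a completed batch move to the
next stage together.

A batch of size $b$ at stage $l$, whose first job is $i$, takes time
\[
\xi_{l,i}\,(\alpha_l b+\tau_l).
\]
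The factors $\xi_{l,i}$ are i.i.d.\ copies of a random variable $\xi$,
independent of the arrivals. When $\xi\equiv1$, each stage is the
deterministic server of \cite{Inoue}. The following is assumed throughout.

\begin{assumption}
\label{as:basic}
There are finite constants such that
$0<\alpha_-\le\alpha_l\le\alpha_+$ and $0\le\tau_l\le\tau_+$ for all $l$,
$0<\xi_-\le\xi\le\xi_+$, and $\lambda\alpha_+\xi_+<1$.
\end{assumption}

Let $D_l(i)$ be the departure time of job $i$ from stage $l$, with
$D_0(i)=a_i$, and define
\[
S_l(i)=D_l(i)-D_{l-1}(i),\qquad W_l(i)=D_l(i)-a_i,\qquad W_l=W_l(0).
\]
Let $B_l(i)$ be the size of the batch containing job $i$ at stage $l$, and
let $\hat B_l(i)$ be the larger of $B_l(i)$ and the size of the preceding
batch. Let $Q_l(t)$ be the total number of jobs in stages $1,\ldots,l$ at
time $t$, with $Q_0=0$. These quantities are first defined for an
initially empty pipeline fed with the jobs $i\ge i_0$. Lemma
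\ref{lem:stationary} constructs the stationary regime by letting
$i_0\to-\infty$.

A \emph{busy period} is a maximal sequence of batches processed at one
stage without a pause. When $\xi\equiv1$, a \emph{run} is a sequence of
consecutive stages with the same parameters. The letters $c$ and $C$
denote positive constants that may change from line to line. Unless stated
otherwise, they depend only on $\lambda$, the law of $\xi$ and the
constants in Assumption \ref{as:basic}.

\section{Queueing Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

The following properties are immediate from the batching rule.
\begin{itemize}
\item[(P1)] Jobs keep their order and batches never split. Hence $B_l(i)$
and $\hat B_l(i)$ are non-decreasing in $l$, and a job that is first
(last) in its batch was first (last) at all earlier stages. A batch that
opens a busy period at stage $l\ge2$ is a single batch of stage $l-1$.
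\item[(P2)] A job waits only for the batch that it finds in service, if
any. Hence $\xi_-\alpha_-B_l(i)\le S_l(i)\le C\hat B_l(i)$.
\item[(P3)] Let $i\le k$. Apart from those in the batch of $k$ or in the
batch that $k$ finds in service, jobs $i,\ldots,k$ are processed at stage
$l$ entirely within $[D_{l-1}(i),D_{l-1}(k)]$.
\item[(P4)] Arrivals after time $t$ do not affect the system up to time $t$.
\end{itemize}

Our first lemma says that, within a run, a delayed job is tightly packed
behind a batch that was already large at the start of the run. Part (i)
adapts a familiar property of tandem queues with identical service times
\cite{Boxma,Kelly}.

\begin{lemma}
\label{lem:platoon}
Let stages $l,\ldots,l+m$ $(m\ge1)$ form a run with processing time
$h(b)=\alpha b+\tau$. Let $\bar\alpha>\alpha$ and
$s_0=2\tau\bar\alpha/(\bar\alpha-\alpha)$.
\begin{itemize}
\item[(i)] Within a busy period of any of the stages $l+1,\ldots,l+m$, the
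sojourn times of the last jobs of successive batches are non-increasing.
\item[(ii)] Let job $k$ be last in its batch at stage $l+m$, with
$S_{l+m}(k)\ge s_0$. Then there is a job $i\le k$ such that
$h(B_l(i))\ge S_{l+m}(k)$ and
\begin{equation}
D_{l+m}(k)\le D_l(i)+m\,h(B_l(i))+\bar\alpha(k-i)+m\tau.
\label{eq:platoon}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Consider a busy period of stage $l+1$, whose batches have sizes
$b_0,b_1,\ldots$ and last jobs $k_0<k_1<\cdots$. We have
$D_{l+1}(k_t)-D_{l+1}(k_{t-1})=h(b_t)$. Stage $l$ processes the same $b_t$
jobs in one or more batches, so $D_l(k_t)-D_l(k_{t-1})\ge h(b_t)$. This
proves (i).

For (ii), first let $m=1$ and $k=k_p$. By (i) and (P2), we have
$h(b_{t-1})+h(b_t)\ge s_0$ for $1\le t\le p$. By the choice of $s_0$, this
implies $h(b_{t-1})+h(b_t)\le\bar\alpha(b_{t-1}+b_t)$. Grouping
$b_1,\ldots,b_p$ in pairs, with at most one left over, gives
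\[
D_{l+1}(k)\le D_l(k_0)+h(b_0)+\bar\alpha(k-k_0)+\tau.
\]
By (P1), job $k_0$ is last in a batch of size $b_0$ at stage $l$, and
\[
S_l(k_0)\ge h(b_0)=S_{l+1}(k_0)\ge S_{l+1}(k).
\]
For general $m$ we can therefore repeat this step backwards from stage
$l+m$. The sizes of the opening batches found in this way do not decrease,
and adding the $m$ inequalities gives (\ref{eq:platoon}).
\end{proof}

We next derive an upper bound. Fix
$\mu\in(\lambda,1/(\alpha_+\xi_+))$, and let $A[u,v]$ be the number of
arrivals in $[u,v]$. For $0<\epsilon\le1$, define
\[
U(t)=1+\sup_{u\le v\le t}\{A[u,v]-\mu(v-u)-\epsilon(t-v)\}.
\]
Then $U\ge1$, and for $s\le t$,
\begin{equation}
A[s,t]\le U(t)+\mu(t-s),\qquad U(s)\le U(t)+\epsilon(t-s).
\label{eq:U}
\end{equation}

\begin{lemma}
\label{lem:upper}
There is a constant $C_1\ge1$ with the following property. Divide stages
$1,\ldots,n$ into consecutive groups of sizes $m_1,\ldots,m_p$, each being
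a single stage or a run. Put $\Gamma=\prod_{t=1}^p(C_1^2m_t)$ and
$\epsilon=1/\Gamma$. Then $Q_n\le\Gamma U$ at all times, for every $i_0$.
\end{lemma}

\begin{proof}
Suppose that $Q_l\le\Gamma'U$, where $\Gamma'\ge1$ and
$C_1m\Gamma'\epsilon\le1$. It suffices to show that
$Q_{l+m}\le C_1m\Gamma'U$ when (a) $m=1$, or (b) stages $l,\ldots,l+m$
form a run.

Fix $\bar\alpha\in(\alpha_+\xi_+,1/\mu)$. Let a stage $l'\in(l,l+m]$
contain $Z>0$ jobs at time $t$. We claim that there is $s\le t$ such that,
with $G=Q_l(s-)$,
\begin{equation}
Z\le C(G+U(t)),\qquad t-s\le Cm(G+U(t)).
\label{eq:Z}
\end{equation}

In case (a), choose $b^*$ so that every batch of size $b\ge b^*$ takes
time at most $\bar\alpha b$. Let $s$ be the last starting time, up to $t$,
of a batch that opens a busy period or is smaller than $b^*$. Let $Z'\ge Z$
count the jobs of this and later batches that reach the stage by time $t$.
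Then $Z'\le b^*+G+A[s,t]$ and $t-s\le C+\bar\alpha Z'$. Since
$\bar\alpha\mu<1$, (\ref{eq:U}) gives (\ref{eq:Z}).

In case (b), let $k$ be the last job of the batch in service. Lemma
\ref{lem:platoon}(i) gives $Z\le2S_{l'}(k)/\alpha_-$. If $S_{l'}(k)<s_0$,
take $s=t$. Otherwise take $i$ from Lemma \ref{lem:platoon}(ii) and put
$s=D_l(i)\le t$. Then $B_l(i)\le G$, so $S_{l'}(k)\le h(G)$, and
$k-i\le G+A[s,t]$. By (\ref{eq:platoon}), we have
$t-s\le Cm(G+1)+\bar\alpha(k-i)$, and (\ref{eq:Z}) again follows.

From (\ref{eq:U}) and (\ref{eq:Z}) we obtain
$G\le\Gamma'U(t)+Cm\Gamma'\epsilon(G+U(t))$. If $C_1$ is large, this gives
$G\le3\Gamma'U(t)$ and hence $Z\le C\Gamma'U(t)$. Summing over $l'$
completes the proof.
\end{proof}

With $n$ and $\Gamma$ as in Lemma \ref{lem:upper}, we call job $k$ a
\emph{reset} if
\[
X_k>n\xi_+(\alpha_++\tau_+)\,\Gamma U(a_{k-1}).
\]
Some server is working whenever the pipeline is nonempty. Hence a reset
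finds all $n$ stages empty, for every $i_0$.

\begin{lemma}
\label{lem:stationary}
Almost surely, each $D_l(i)$ is constant for all sufficiently negative
$i_0$. The limiting sojourn times and batch sizes form a stationary
ergodic sequence in $i$, and
\begin{equation}
\lambda\E[W_n]=\sum_{y=1}^\infty\Pr(D_n(0)>a_y)\le C\,\Gamma\log(2\Gamma).
\label{eq:upper}
\end{equation}
If two copies of the arrival process share $X_1,X_2,\ldots$, then their
first common reset with a positive index has finite mean.
\end{lemma}

\begin{proof}
We have
\[
U(a_k)=1+\sup_{i\le i'\le k}
\{i'-i+1-\mu(a_{i'}-a_i)-\epsilon(a_k-a_{i'})\}.
\]
Choose $\theta>0$ with $\gamma_1:=\E[e^{\theta(1-\mu X_1)}]<1$, and put
$\gamma_2=(1+\theta\epsilon/\lambda)^{-1}$. The term in braces has
exponential moment $e^\theta\gamma_1^{i'-i}\gamma_2^{k-i'}$ at $\theta$.
Summing gives $\E[e^{\theta U(0)}]\le C/\epsilon$, so that
$\E[U(0)]\le C\log(2/\epsilon)$.

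In particular, a given job is a reset with probability $p>0$. By
ergodicity, resets occur arbitrarily far in the past. This proves the
existence of the limit, which is a shift-invariant function of an i.i.d.\
sequence. The sum in (\ref{eq:upper}) is the mean number of arrivals
during the sojourn of job $0$, which equals $\lambda\E[W_n]$ by (P4). By
stationarity it also equals
$\sum_{y\ge1}\Pr(D_n(-y)>0)\le\E[Q_n(0)]$, so Lemma \ref{lem:upper} gives
(\ref{eq:upper}).

For the last claim, constants may depend on $n$. Except with probability
$Ce^{-cw}$, all terms with $i\le k-w$ are negative and can be omitted from
the supremum. After omitting them, the reset tests for jobs
$w,2w,\ldots,w^2$ involve disjoint sets of shared gaps, and each succeeds
with probability at least $p$. Thus the probability of no common reset in
$[1,w^2]$ is at most $Cwe^{-cw}+(1-p)^w$.
\end{proof}

For the rest of this section the pipeline is stationary. For every $b$, we
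have $\Pr(B_1(0)\ge b)>0$, because job $-1$ may be a reset and the next
$b$ jobs may arrive while it is processed at stage 1.

\subsection{Identical Deterministic Stages}

We begin with the case that serves as a baseline.

\begin{theorem}
\label{thm:identical}
Let $\xi\equiv1$ and $(\alpha_l,\tau_l)=(\alpha,\tau)$ for all $l$, where
$\lambda\alpha<1$. Then $\E[W_n]=\Theta(n\log n)$.
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:upper}) with a single group. If $4b$
consecutive gaps are at most $\alpha/4$, then (P3) shows that one of the
$4b+1$ jobs concerned is in a batch of size at least $b$ at stage 1. For
$b=\lfloor c\log n\rfloor$ with $c$ small, this event has probability at
least $n^{-1/2}$. With probability tending to one, it therefore occurs
among jobs $-n,\ldots,0$. In that case, (P1) gives
$W_n\ge a_{-n}+n\alpha b$. Since $a_{-n}/n\to-1/\lambda$, the lower bound
follows.
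\end{proof}

\subsection{Random Batch Processing Times}

In this subsection we make the following assumption.

\begin{assumption}
\label{as:random}
The factor $\xi$ is not almost surely constant.
\end{assumption}

Choose $\xi_1<\xi_2$ such that
$p_0:=\min(\Pr(\xi\le\xi_1),\Pr(\xi\ge\xi_2))>0$. Put
$\gamma=(\xi_2/\xi_1)^{1/3}$, and fix a positive integer $L$ with
\begin{equation}
\xi_2(L-2\gamma^2)\ge\xi_1\gamma(L+\gamma^2)+1.
\label{eq:L}
\end{equation}

\begin{lemma}
\label{lem:merge}
There is $b^*$ such that, for every $C_0>0$, there are $T$ and $p>0$ with
the following property for all $l\ge1$. Condition on the arrivals and on
stages $1,\ldots,l$. If $b:=B_l(0)\ge b^*$ and $D_l(Lb)-D_l(0)\le C_0b$,
then with probability at least $p$ some job $i\in I:=[0,Lb]$ satisfies
$B_{l+T}(i)>\gamma^2b$.
\end{lemma}

\begin{proof}
Put $T_1=\lceil2C_0/(\xi_-\alpha_-)\rceil$ and $l_1=l+T_1$. No job
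overtakes job $0$, so for $i\in I$,
\[
D_{l_1}(i)-D_l(i)\ge T_1\xi_-\alpha_-b-C_0b\ge T_1\xi_-\alpha_-b/2.
\]
By (P1) and (P2), $\hat B_{l_1}(i)\ge cb$ for all $i\in I$. Hence at most
$N_0$ batches meet $I$ at each stage from $l_1$ on, where $N_0$ does not
depend on $C_0$. Fix $b^*>\xi_1\tau_+N_0/\alpha_-$.

Let $T_2$ be an integer to be chosen below, and put
\[
T=T_1+(T_2+1)\bigl(1+\lfloor\log_\gamma(\alpha_+/\alpha_-)\rfloor\bigr).
\]
There is a stage $l^*\in(l_1+T_2,l+T]$ such that
$\alpha_m\le\gamma\alpha_{l^*}$ for $l^*-T_2\le m\le l^*$. To find it,
start at $l+T$ and move to a violating stage $m$ as long as there is one.
Each move increases the per-job time by a factor greater than $\gamma$.

At each stage, consider the $N_0$ successive batches beginning with that
of job $0$. Let $\mathcal E$ be the following event. At every stage
strictly between $l_1$ and $l^*$, the first of these batches has a factor
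at least $\xi_2$ and the others have factors at most $\xi_1$. At stage
$l^*$, all of them have factors at least $\xi_2$. A batch is formed before
its factor is revealed, so $\mathcal E$ has conditional probability at
least $p:=p_0^{N_0T}$. We suppose that $\mathcal E$ occurs and that
$B_{l+T}\le\gamma^2b$ on $I$, and derive a contradiction.

Trace back from the batch of job $Lb$ at stage $l^*-1$. If the current
batch opens a busy period, move to the same batch at the previous stage
(a vertical step). Otherwise move to the preceding batch at the same stage
(a horizontal step). Stop on reaching stage $l_1$ or a batch containing
job $0$. Let $l'$ be the stage of the final batch, and let
$D_{l'}(0)+\delta$ be its departure time. Then $\delta=0$ if this batch
contains job $0$, and in any case $\delta\le(C_0+CT_1)b$ by (P2).

The batches left by horizontal steps are disjoint and meet $I$. There are
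at most $N_0$ of them, and they contain at most $(L+\gamma^2)b$ jobs. Let
$H\le Cb$ be their total processing time. At each stage strictly between
$l'$ and $l^*$, one batch is left by a vertical step. Its processing time
is shorter than the sojourn time of job $0$ at that stage by at least
$c_1b$, where $c_1=\alpha_-(\xi_2-\xi_1\gamma^2)>0$. Therefore
\begin{equation}
0\le D_{l^*-1}(Lb)-D_{l^*-1}(0)\le\delta+H-(l^*-1-l')c_1b.
\label{eq:trace}
\end{equation}
This bounds $l^*-l'$ by a constant that depends on $C_0$ but not on $T_2$,
and we take that constant as $T_2$. It follows that $l'>l_1$, that
$\delta=0$, and that
\[
H\le\xi_1\bigl(\gamma\alpha_{l^*}(L+\gamma^2)b+\tau_+N_0\bigr).
\]
On the other hand, (P3) at stage $l^*$ and (\ref{eq:trace}) give
$\xi_2\alpha_{l^*}(L-2\gamma^2)b\le H$. With (\ref{eq:L}), this yields
$\alpha_{l^*}b\le\xi_1\tau_+N_0$, contrary to $b\ge b^*$.
\end{proof}

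We will also use the maximal ergodic inequality in the following form. For
a stationary non-negative sequence $(Z_i)$ and $x>0$,
\begin{equation}
\Pr\Bigl(\sup_{m\ge1}\frac1m\sum_{|i|\le m}Z_i\ge x\Bigr)\le\frac{6\,\E[Z_0]}{x}.
\label{eq:maximal}
\end{equation}

\begin{theorem}
\label{thm:random}
Under Assumptions \ref{as:basic} and \ref{as:random}, for all $n\ge1$,
\[
cn-C\le\E[\log W_n]\le\log\E[W_n]\le Cn.
\]
\end{theorem}

\begin{proof}
The last two inequalities follow from Jensen's inequality and
(\ref{eq:upper}). For the first, fix $l\ge1$. Call a stage-$l$ batch of
size $b$ \emph{dominant} if $b\ge b^*$ and the $(L+1)b$ jobs following it
all have $B_l\le\gamma b$.

Suppose that $B_l(0)\ge b^*$, and start from the batch of job $0$. As long
as the current batch is not dominant, move to a batch that violates the
condition. Each move multiplies the size by more than $\gamma$, and
advances the last job by at most $L+2$ times the new size. Hence every
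batch reached lies within $[-Cb,Cb]$, where $b$ is its size. Since
$\E[B_l(0)]<\infty$, we have $B_l(i)/i\to0$ almost surely, so the
procedure stops. Applying (\ref{eq:maximal}) to the indicator that job $i$
is in a dominant batch, we find that job $0$ is in one with probability at
least $2p_1:=c\Pr(B_1(0)\ge b^*)>0$.

The sequence $D_l(i)-D_l(i-1)$ is stationary with mean $1/\lambda$. By
(\ref{eq:maximal}) with $C_0=6L/(\lambda p_1)$, the condition
$D_l(Lb)-D_l(0)\le C_0b$ fails with probability at most $p_1$. Thus, with
probability at least $pp_1$, job $0$ is in a dominant batch of some size
$b$, and at stage $l+T$ a batch larger than $\gamma^2b$ meets $[0,Lb]$.

If the latter batch contains job $0$, it contains the $b$ jobs of the
dominant batch. Otherwise its first $b$ jobs lie in $[0,(L+1)b]$. In both
cases, at least $b$ jobs with $|i|\le(L+1)b$ satisfy
$B_{l+T}(i)\ge\gamma B_l(i)$. A third use of (\ref{eq:maximal}) gives
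\[
\Pr\bigl(B_{l+T}(0)\ge\gamma B_l(0)\bigr)\ge\frac{pp_1}{6(L+1)}.
\]
By (P1), $\E[\log B_l(0)]$ therefore increases by a fixed amount every $T$
stages. The result follows from $W_n\ge\xi_-\alpha_-B_n(0)$.
\end{proof}

\subsection{Deterministic Stages of Two Speeds}

The preceding proof uses new randomness at every stage. We now turn to
pipelines in which only the arrivals are random.

\begin{assumption}
\label{as:periodic}
We have $\xi\equiv1$. Stage $l$ is \emph{slow}, with parameters
$(\alpha',\tau')$, if $K+1$ divides $l$. Otherwise it is \emph{fast}, with
parameters $(\alpha,\tau)$. Here $0<\alpha<\alpha'<1/\lambda$ and
$\tau,\tau'\ge0$.
\end{assumption}

Put $n_k=k(K+1)$, and call stages $n_{k-1}+1,\ldots,n_k$ \emph{block} $k$.
Up to and including Lemma \ref{lem:amplify}, constants depend on
$\lambda,\alpha,\alpha',\tau,\tau'$ but not on $K$.

We first control the time spent on the overheads $\tau$ and $\tau'$. In a
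pipeline of fast stages only, let $r_l$ be the probability that job $0$ is
first in its batch at stage $l$. For each $b$, there is almost surely a
job $i\le0$ with $B_1(i)\ge b$, and then
$a_i+l\alpha b\le D_l(0)\le Cl\hat B_l(0)$. Hence $\hat B_l(0)\to\infty$
almost surely. The batches of size at least $b$ number at most $1/b$ per
job, so $r_l\le\Pr(\hat B_l(0)<b)+2/b$. Thus $r_l\to0$, and we fix $J$
such that $r:=r_J$ satisfies
\begin{equation}
\alpha'+r\max(\tau,\tau')<1/\lambda.
\label{eq:r}
\end{equation}
We assume $K\ge\max(J,2)$. Let $\chi_i$ be the indicator that job $i$ is
first in its batch at stage $J$, so that $\E[\chi_i]=r$.

We now introduce a second stationary copy of the pipeline, called the
\emph{reference} and marked by tildes. It has the same gaps $X_i$ for
$i\ge1$ and independent gaps for $i\le0$. The reference is therefore
independent of the \emph{past} $(X_i)_{i\le0}$ of the original copy.

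\begin{definition}
Put $f_0=0$. The \emph{front} $f_l$ is the smallest $i\ge f_{l-1}$ such
that $D_l(i-1)<D_{l-1}(i)$ holds in both copies. We write $F_k=f_{n_k}$
and $\Delta_k=F_k-F_{k-1}$.
\end{definition}

Job $f_l$ finds stage $l$ empty in both copies. By induction on $l$,
\begin{equation}
D_l(i)=\tilde D_l(i),\qquad i\ge f_l,
\label{eq:agree}
\end{equation}
and $\chi_i=\tilde\chi_i$ for $i\ge f_J$. The front cannot pass a common
reset. By Lemma \ref{lem:stationary}, all fronts are finite and
$\E[F_1]<\infty$.

\begin{definition}
Let $d\in\mathbb R$ and $\omega\ge1$. The reference is
\emph{$(d,\omega)$-regular} on a set of jobs $i\ge0$ and stages $l$ if,
throughout that set,
\[
|\tilde D_l(i)-d-i/\lambda|\le\omega,\qquad
\Bigl|\sum_{0\le m<i}\tilde\chi_m-ri\Bigr|\le\omega.
\]
\end{definition}

\begin{lemma}
\label{lem:front}
Let $l>J$. If the reference is $(d,\omega)$-regular on jobs
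$[f_{l-1},f_l]$ and stages $l-1,l$, then
$f_l-f_{l-1}\le C(S_l(f_{l-1})+\omega)$.
\end{lemma}

\begin{proof}
Put $f=f_{l-1}$ and $V=\max(S_l(f),\tilde S_l(f))\le S_l(f)+2\omega$. For
$f\le m\le i$, let $Y(m,i)=\sum_{m\le t<i}(\alpha_l+\tau_l\chi_t)$. The
function $g(i)=D_{l-1}(i)-Y(f,i)$ is the same in both copies.

Suppose that $g(i)>g(f)+V$ for some $i\in(f,f_l)$, and take the smallest
such $i$. In either copy, delete jobs $i,i+1,\ldots$ from the input of
stage $l$. This changes nothing before time $D_{l-1}(i)>D_l(f)$. The first
job of every batch has $\chi=1$. If the server works without a pause from
$D_l(f)$ until it finishes, it therefore finishes by
\[
D_l(f)+Y(f,i)\le g(f)+V+Y(f,i)<D_{l-1}(i).
\]
Otherwise its last busy period opens with a job $m\in(f,i)$, and it
finishes by
\[
D_{l-1}(m)+Y(m,i)=g(m)+Y(f,i)<D_{l-1}(i).
\]
Thus job $i$ finds the stage empty in both copies, contrary to $i<f_l$.

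Hence $g(f_l-1)-g(f)\le V$ whenever $f_l>f$. By regularity and
(\ref{eq:r}), the left-hand side is at least $c(f_l-1-f)-C\omega$.
\end{proof}

The next lemma is the amplification step. It holds on every sample path
and makes no assumption about the past of the original copy.

\begin{lemma}
\label{lem:amplify}
There are $c_0>0$ and $K_0$ such that, for $K\ge K_0$, the number
$\Lambda:=c_0K$ is at least $4$ and the following holds. If $k\ge2$ and
the reference is $(d,\omega)$-regular on jobs $[F_{k-1},F_{k+1}]$ and
stages $[n_{k-1},n_{k+1}]$, then
\[
\Delta_{k+1}\ge8\Lambda\Delta_k-CK^2\omega.
\]
\end{lemma}

\begin{proof}
Put $t_0=d+F_{k-1}/\lambda-\omega$. Call a batch of the original copy in
block $k$ \emph{active} if it contains a job $i\le F_k$ and departs at a
time at least $t_0$. Let $M$ be the largest size of an active batch. The
jobs of that batch need time at least $K\alpha M$ to cross block $k+1$,
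and job $F_{k+1}$ does not overtake them. By (\ref{eq:agree}),
$t_0+K\alpha M\le d+F_{k+1}/\lambda+\omega$, that is,
\begin{equation}
\Delta_k+\Delta_{k+1}\ge\lambda K\alpha M-2\lambda\omega.
\label{eq:push}
\end{equation}
The lemma follows from (\ref{eq:push}) once we show that
\begin{equation}
\Delta_k\le CM+CK\omega.
\label{eq:collect}
\end{equation}

For $l$ in block $k$, put $V_l=S_l(f_{l-1})$. Job $f_{l-1}$ reaches stage
$l$ no earlier than $t_0$. Both its own batch and any batch that it finds
in service are therefore active, so $V_l\le CM$. By Lemma \ref{lem:front},
\begin{equation}
f_l-f_{l-1}\le C(V_l+\omega)\le C(M+\omega).
\label{eq:step}
\end{equation}
Let $l_1$ and $l_K$ be the first and last fast stages of the block. Take
$\bar\alpha=(\alpha+\alpha')/2$ in Lemma \ref{lem:platoon}, and put
$\theta=\max(s_0,3\omega)$. If $V_l<2\theta$ for all $l\in(l_1,l_K]$, then
(\ref{eq:step}) gives (\ref{eq:collect}). Otherwise let $l^*$ be the last
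stage in $(l_1,l_K]$ with $V_{l^*}\ge2\theta$. Applying (\ref{eq:step}) to
$l_1$ and to the stages from $l^*$ on gives
\begin{equation}
\Delta_k\le(f_{l^*-1}-f_{l_1})+CM+CK\omega.
\label{eq:middle}
\end{equation}

At stage $l^*$, either the batch of job $f_{l^*-1}$ or the batch that it
finds in service takes time at least $\theta$. Let $i'$ be the last job of
that batch, so that $i'\ge f_{l^*-1}-M$ and $D_{l^*}(i')\ge t_0$. Since
$V_{l^*}>2\omega$, job $f_{l^*-1}$ has different sojourn times in the two
copies. Hence $f_{l^*}>f_{l^*-1}$, and so $i'<f_{l^*}$.

Let $i''$ be the last job of the batch containing $i'$ at stage $l_K$.
Then $i''<f_{l_K}\le F_k$ and $S_{l_K}(i'')\ge\theta$. Lemma
\ref{lem:platoon}(ii) provides a job $i\le i''$ whose processing time at
stage $l_1$ is at least $\theta>2\omega$. By (\ref{eq:agree}) and
regularity, this forces $i<f_{l_1}$. Job $i$ spends at least that same
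processing time at each later fast stage, so (\ref{eq:platoon}) gives
\[
D_{l_K}(i'')-D_{l_K}(i)\le\bar\alpha(i''-i)+K\tau.
\]
At the slow stage, both the batch of $i''$ and any batch that it finds in
service are active. By (P3),
\[
\alpha'(i''-i-2M)\le\bar\alpha(i''-i)+K\tau.
\]
As $\bar\alpha<\alpha'$, we obtain $i''-i\le C(M+K)$. Finally,
$f_{l^*-1}-f_{l_1}\le i''+M-i$, and (\ref{eq:middle}) yields
(\ref{eq:collect}).
\end{proof}

From now on we fix $K\ge K_0$ and allow constants to depend on $K$. For
integers $y\ge1$, define
\[
q_k(y)=\Pr(D_{n_k}(0)>a_y),\qquad \nu_k=\sup_{y\ge1}y\,q_k(y).
\]
For $k\ge1$, the numbers $\nu_k$ are positive and non-decreasing, and
$\nu_k\le\lambda\E[W_{n_k}]<\infty$ by (\ref{eq:upper}). The event
\[
\mathcal S_k(y)=\{D_{n_k}(-y)>0\}
\]
has probability $q_k(y)$. By (P4) it depends only on the past, so it is
independent of the reference. On this event, jobs $-y,\ldots,0$ are all
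processed at stage $n_k+1$ after time $0$. Hence
\begin{equation}
\tilde D_{n_{k+1}}(F_{k+1})\ge D_{n_{k+1}}(0)\ge\alpha y
\qquad\text{on }\mathcal S_k(y).
\label{eq:seed}
\end{equation}

To obtain regularity, we use the following events, where $0<\eta<1$ and
$x\ge2/\eta$:
\begin{align*}
\mathcal R(x)&=\Bigl\{|a_i-i/\lambda|+
\Bigl|\sum_{0\le m<i}\tilde\chi_m-ri\Bigr|\le\eta(i+x)
\text{ for all }i\ge0\Bigr\},\\
\mathcal T_k(x)&=\bigl\{D_{n_k}(i)\le a_{i+\lfloor\eta(i+x)\rfloor}
\text{ for all }i\ge0\bigr\}.
\end{align*}
Let $\tilde{\mathcal T}_k(x)$ be the corresponding event for the
reference. These events increase with $x$, and $\Pr(\mathcal R(x))\to1$ as
$x\to\infty$ by the ergodic theorem. On $\mathcal R(x)\cap\mathcal T_k(x)$,
we have $|D_l(i)-i/\lambda|\le C\eta(i+x)$ for all $i\ge0$ and $l\le n_k$,
and likewise for the reference. By Lemmas \ref{lem:front} and
\ref{lem:amplify} with $d=0$, we can therefore fix $\eta$ so small that
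\begin{align}
\tilde D_{n_k}(i)&\le2(i+x)/\lambda
&&\text{on }\mathcal R(x)\cap\tilde{\mathcal T}_k(x),
\label{eq:line}\\
\Delta_{k+1}&\ge8\Lambda\Delta_k-(F_{k+1}+x)/8
&&\text{on }\mathcal R(x)\cap\tilde{\mathcal T}_{k+1}(x),
\label{eq:fast}\\
\Delta_k&\le(F_k+x)/8
&&\text{on }\mathcal R(x)\cap\tilde{\mathcal T}_k(x)\cap\mathcal T_k(x).
\label{eq:slow}
\end{align}
Here $i\ge0$ in (\ref{eq:line}), and $k\ge2$ in (\ref{eq:fast}) and
(\ref{eq:slow}).

\begin{lemma}
\label{lem:tame}
If $q_k(y)\le v/y$ for all $y\ge\eta x/4$, then
$\Pr(\mathcal T_k(x)^{\mathrm c})\le Cv/x$.
\end{lemma}

\begin{proof}
Put $m_0=0$, $y_t=\lfloor\eta(m_t+x)/2\rfloor$ and $m_{t+1}=m_t+y_t$. Since
$y_t\ge\eta(m_t+x)/4$, we have $y_t\ge(\eta x/4)(1+\eta/4)^t$. By (P1),
$\mathcal T_k(x)$ holds if $D_{n_k}(m_{t+1})\le a_{m_{t+1}+y_t}$ for every
$t$. This fails with probability at most $\sum_tq_k(y_t)\le Cv/x$.
\end{proof}

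Given a horizon of $N$ blocks, define the exponential envelope
\[
R=\max_{1\le k\le N}\nu_k\Lambda^{-k},\qquad R_k=R\Lambda^k.
\]
Thus $\nu_k\le R_k$ for $k\le N$, and $R\ge\nu_1/\Lambda>0$. The next lemma
shows that latencies far above the envelope are very rare well before
block $N$, since they would otherwise be amplified beyond it.

\begin{lemma}
\label{lem:tail}
There are constants $\kappa\ge1$ and $C$, independent of $N$, such that
for $1\le k<N$ and $y\ge\kappa R_k$,
\[
q_k(y)\le\zeta_k\frac{R_k}{y},\qquad
\zeta_k:=C\Bigl(2^{-(N-k)}+\frac{2^{-k}}{R}\Bigr).
\]
Moreover, $R\to\infty$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Put $z=\lambda\alpha y/5$, and define
\[
x_m=\begin{cases}
z\,2^{m-k-1},&m\le k+1,\\
z\,(2\Lambda)^{m-k-1},&m\ge k+1,
\end{cases}
\qquad
\mathcal G=\mathcal R(x_1)\cap\bigcap_{m=1}^N\tilde{\mathcal T}_m(x_m).
\]
Since $\Lambda\ge4$, we have $x_1\ge cy/R_k$ and
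$\sum_mR_m/x_m\le CR_k/y$. By Lemma \ref{lem:tame}, $\Pr(\mathcal G)\to1$
as $y/R_k\to\infty$, uniformly in $k$ and $N$. Choose $\kappa$ so that
$x_1\ge2/\eta$ and $\Pr(\mathcal G)\ge1/2$ whenever $y\ge\kappa R_k$.

Suppose that $\mathcal S_k(y)\cap\mathcal G\cap\{F_1\le x_1\}$ occurs. By
(\ref{eq:seed}) and (\ref{eq:line}), $F_{k+1}>x_{k+1}$. The first $m$ with
$F_m>x_m$ is at least 2, and it satisfies
\begin{equation}
F_m>x_m,\qquad F_m\ge2F_{m-1}.
\label{eq:explode}
\end{equation}
If (\ref{eq:explode}) holds for some $m<N$, then $\Delta_m\ge F_m/2$ and
$x_{m+1}<2\Lambda F_m$. By (\ref{eq:fast}),
$\frac98F_{m+1}\ge\frac{15}{4}\Lambda F_m$, so (\ref{eq:explode}) holds
for $m+1$. It thus holds for $m=N$, and (\ref{eq:slow}) shows that
$\mathcal T_N(x_N)$ fails. By Lemma \ref{lem:tame},
\begin{equation}
\Pr\bigl(\mathcal S_k(y)\cap\mathcal G\cap\{F_1\le x_1\}\bigr)
\le\frac{CR_N}{x_N}\le C\,2^{-(N-k)}\frac{R_k}{y}.
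\label{eq:joint}
\end{equation}
By independence, $\Pr(\mathcal S_k(y)\cap\mathcal G)\ge q_k(y)/2$. Also,
\[
\Pr(F_1>x_1)\le\frac{\E[F_1]}{x_1}\le C\,\frac{2^{-k}}{R}\cdot\frac{R_k}{y}.
\]
These bounds prove the first claim.

The number $R$ is non-decreasing in $N$. Suppose that it is bounded. Take
$k=2$, and fix $y$ so large that $\mathcal G\cap\{\tilde D_{n_1}(-1)<0\}$
has probability bounded away from zero in $N$. The event
$\mathcal S_2(y)\cap\{D_{n_1}(-1)<0\}$ depends only on the past, and it has
positive probability. Indeed, it occurs if job $-y-1$ finds the first two
blocks empty, jobs $-y,\ldots,-1$ arrive while it is processed at stage 1,
and job $0$ arrives while these $y$ jobs are in block 2. On the
intersection of the two events we have $F_1=0$. The left-hand side of
(\ref{eq:joint}) is therefore bounded away from zero, while its right-hand
side tends to zero. This contradiction proves that $R\to\infty$.
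\end{proof}

It remains to show that $\nu_k$ touches its envelope close to block $N$.
For this we use the following known result.

\begin{lemma}[{\cite[Theorem 2]{AF}}]
\label{lem:AF}
For all positive integers $w,m,u$, there is $p>0$ such that the following
holds. If $Z_1,Z_2,\ldots$ are i.i.d.\ and $\varphi$ is a measurable
function taking at most $u$ values, then with probability at least $p$ the
variables $\varphi(Z_t,\ldots,Z_{t+w-1})$, $1\le t\le m$, are all equal.
\end{lemma}

The constant $p$ depends neither on $\varphi$ nor on the law of $Z_1$. By
Borel isomorphism, the $Z_t$ may be random vectors of any dimension. We
can now prove our main result.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{as:periodic}, there are positive constants
$K_0,c_0,C_2$, depending only on $\lambda,\alpha,\alpha',\tau,\tau'$, such
that for every $K\ge K_0$,
\[
(c_0K)^N\le\E[W_{N(K+1)}]\le(C_2K)^N
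\qquad\text{for all sufficiently large }N.
\]
\end{theorem}

\begin{proof}
The upper bound is (\ref{eq:upper}) with $\Gamma=(C_1^4K)^N$. For the
lower bound, choose $j=j(N)\le N$ with $\nu_j=R_j$. We have
\[
\lambda\E[W_{n_N}]\ge\nu_N\ge\nu_j=R\Lambda^j,
\]
and $R\to\infty$. It thus suffices to show that $N-j$ is bounded.

Suppose instead that $N-j\to\infty$ along a subsequence. All limits below
are along this subsequence, and ``w.h.p.'' means with probability tending
to one. We use constants $A,T_0,T,\delta$ independent of $N$, which are
chosen in this order in Step 4.

\smallskip\noindent
\emph{Step 1: The front stays within the envelope.}
Put $\kappa'=4\kappa/\eta$ and $x_k=\kappa'R_k$. Lemmas \ref{lem:tame} and
\ref{lem:tail} give $\Pr(\mathcal T_k(x_k)^{\mathrm c})\le C\zeta_k$. Since
$\sum_{k\le j+T}\zeta_k\to0$ and $x_1\to\infty$, the event
\[
\mathcal H=\mathcal R(x_1)\cap\{F_1\le x_1\}\cap
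\bigcap_{k=1}^{j+T}\bigl(\mathcal T_k(x_k)\cap\tilde{\mathcal T}_k(x_k)\bigr)
\]
holds w.h.p. By (\ref{eq:slow}) and induction,
\begin{equation}
F_k\le\kappa'R_k\quad(1\le k\le j+T)\qquad\text{on }\mathcal H.
\label{eq:inside}
\end{equation}

\smallskip\noindent
\emph{Step 2: The reference has a long stretch of small batches.}
Put $n=n_{j+T}$ and $\ell=\lceil\kappa'R_{j+T}\rceil$. By
(\ref{eq:agree}), (\ref{eq:inside}) and Lemma \ref{lem:tail}, w.h.p.\
$D_n(\ell)=\tilde D_n(\ell)\le a_{2\ell}$. By (P4), the quantity
$\min(\tilde D_n(\ell),a_{2\ell})-a_\ell$ depends only on
$X_1,\ldots,X_{2\ell}$ and on $(\tilde X_i)_{i\le0}$. The latter sequence
is independent of the original copy. Fixing it at a suitable value by
Fubini's theorem, and then using stationarity, we obtain a non-negative
measurable function $\psi$ such that
\[
W_n(i)=\psi_i:=\psi(X_{i-\ell+1},\ldots,X_{i+\ell})\le2\ell/\lambda
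\]
holds w.h.p., with a probability that does not depend on $i$.

Put $s=\lceil\delta R_j\rceil$, so that $s\to\infty$ and $\ell/s$ is
bounded. Give each grid point $ts$, $-2\le t\le\lceil\ell/s\rceil+1$, the
color
\[
\bigl\lfloor4\min(\lambda\psi_{ts},2\ell)/s\bigr\rfloor.
\]
We apply Lemma \ref{lem:AF} to the vectors
$Z_t=(X_{ts+1},\ldots,X_{(t+1)s})$. The numbers of colors, grid points and
arguments are all bounded. Hence all grid points have the same color with
probability bounded away from zero. W.h.p., we also have
$|a_{ts}-ts/\lambda|\le s/(4\lambda)$ at every grid point, and
$|\sum_{0\le m<i}\chi_m-ri|\le s$ for $0\le i\le\ell$.

When all of these events occur, there is a number $d$ such that
\[
|D_n(ts)-d-ts/\lambda|\le3s/(8\lambda)
\]
at every grid point. Distinct grid points then leave stage $n$ at distinct
times, so no batch contains two of them. By (P1), $\hat B_l(i)\le2s$ for
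$0\le i\le\ell$ and $l\le n$, and (P2) gives $S_l(i)\le Cs$. Thus
$|D_l(i)-d-i/\lambda|\le CTs$ for $0\le i\le\ell$ and $n_j\le l\le n$.

Put $\omega=CTs$. Let $\mathcal F$ be the event that, for some $d$, the
reference is $(d,\omega)$-regular on jobs $[0,\ell]$ and stages
$[n_j,n_{j+T}]$. The two copies have the same law, so we have shown that
$\liminf\Pr(\mathcal F)>0$.

\smallskip\noindent
\emph{Step 3: The past contains a large batch.}
Choose $y_0$ with $y_0q_j(y_0)\ge R_j/2$. Since $\zeta_j\to0$, Lemma
\ref{lem:tail} eventually gives $R_j/2\le y_0<\kappa R_j$, and hence
$q_j(y_0)\ge1/(2\kappa)$. Fix $T'$ with $4\Lambda^{-T'}\le1/(4\kappa)$, and
put $j'=\max(j-T',0)$. Then $q_{j'}(\lceil y_0/2\rceil)\le1/(4\kappa)$,
because $\nu_{j'}\le R_{j'}$ and $q_0=0$.

With probability at least $1/(4\kappa)-o(1)$, job $0$ therefore spends
time at least $a_{y_0}-a_{\lceil y_0/2\rceil}\ge R_j/(5\lambda)$ in blocks
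$j'+1,\ldots,j$. In that case, (P1) and (P2) give
$\hat B_{n_j}(0)\ge b:=\lceil cR_j\rceil$. Some job in $[-b,0]$ is then in
a batch of size at least $b$ at stage $n_j$, so that
\[
D_{n_{j+T_0}}(0)\ge a_{-b}+T_0\alpha b.
\]
Given $A$, we can choose $T_0$ so that the right-hand side exceeds
$a_{\lceil AR_j\rceil}$ w.h.p. The event
$\mathcal S:=\mathcal S_{j+T_0}(\lceil AR_j\rceil)$ then satisfies
$\liminf\Pr(\mathcal S)\ge1/(4\kappa)$.

\smallskip\noindent
\emph{Step 4: The front leaves the envelope.}
Put $A=(3\kappa'+2\lambda+1)/(\lambda\alpha)$, and take $T_0$ from Step 3.
Choose $T>T_0+1$ such that
\begin{equation}
\frac{(2\Lambda)^{T-T_0-1}}{T_0+1}>\kappa'\Lambda^T.
\label{eq:T}
\end{equation}
Then choose $\delta$ so small that both $\omega$ and the error term
$CK^2\omega$ of Lemma \ref{lem:amplify} are eventually at most
$R_j/(T_0+1)$.

The events $\mathcal S$ and $\mathcal F$ are independent, so
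$\mathcal S\cap\mathcal F\cap\mathcal H$ eventually has positive
probability. On this event, (\ref{eq:line}) gives
$d\le\tilde D_{n_j}(0)+\omega\le2\kappa'R_j/\lambda+R_j$. By
(\ref{eq:inside}), all fronts up to block $j+T$ lie in $[0,\ell]$. Hence
(\ref{eq:seed}) and regularity give
\[
\alpha AR_j\le d+F_{j+T_0+1}/\lambda+R_j.
\]
By the choice of $A$, we obtain $F_{j+T_0+1}\ge(\kappa'+1)R_j\ge F_j+R_j$.
Thus $\Delta_k\ge R_j/(T_0+1)$ for some $k\in[j+1,j+T_0+1]$. Lemma
\ref{lem:amplify} now shows inductively that
$\Delta_{m+1}\ge2\Lambda\Delta_m$ for $k\le m<j+T$. By (\ref{eq:T}),
\[
F_{j+T}\ge\Delta_{j+T}>\kappa'R_{j+T}.
\]
This contradicts (\ref{eq:inside}) and completes the proof.
\end{proof}

\begin{remark}
If the same $n=N(K+1)$ servers are rearranged with all slow stages first,
or all of them last, then (\ref{eq:upper}) gives $\E[W_n]=O(n^2\log n)$.
The order of deterministic stages, which is irrelevant without batching
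\cite{Friedman}, can thus change the mean latency by an exponential factor.
\end{remark}

\section{Finite Maximum Batch Size}
\label{sec:cap}

We now let each free server take only its $b_{\max}$ oldest jobs, or all
of them if there are fewer. Each stage is then a guaranteed-rate server,
and the standard concatenation argument for such servers \cite{LBT}
applies. We include it for completeness. Put
\[
h_l=\xi_+(\alpha_lb_{\max}+\tau_l),\qquad
\sigma=\max_{1\le l\le n}h_l/b_{\max}.
\]

\begin{theorem}
\label{thm:cap}
Suppose that $\lambda\sigma<1$ and that the pipeline starts empty. Then
every job $k$ satisfies
\[
\E[W_n(k)]\le2\sum_{l=1}^nh_l+\frac{\lambda\sigma^2}{2(1-\lambda\sigma)}.
\]
\end{theorem}

\begin{proof}
Start from the batch of job $k$ at stage $l$. Move to the preceding batch
as long as it is full and belongs to the same busy period. Let $i$ be the
first job of the batch reached. Either this batch opens a busy period, or
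its predecessor was not full and so started before job $i$ arrived. In
both cases it starts by time $D_{l-1}(i)+h_l$. From there, at most
$(k-i)/b_{\max}$ batches precede that of job $k$. Hence
\[
D_l(k)\le D_{l-1}(i)+2h_l+(k-i)\sigma.
\]
Iterating over the stages gives
\[
W_n(k)\le2\sum_{l=1}^nh_l+\sup_{i\le k}\{(k-i)\sigma-(a_k-a_i)\}.
\]
The supremum is the stationary waiting time of an M/D/1 queue with service
time $\sigma$, whose mean is $\lambda\sigma^2/(2(1-\lambda\sigma))$.
\end{proof}

Under Assumption \ref{as:basic}, any fixed positive integer
$b_{\max}>\lambda\xi_+\tau_+/(1-\lambda\xi_+\alpha_+)$ therefore makes the
mean latency $O(n)$.

\begin{example}
For ResNet-50, the fitted parameters in \cite{Inoue} are
$(\alpha,\tau)=(0.1438,1.8874)$ on a Tesla V100 and
$(\alpha',\tau')=(0.5833,1.4284)$ on a Tesla P4, in milliseconds. Arrange
these two types as in Assumption \ref{as:periodic}, with $\lambda=0.25$
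jobs per millisecond. The normalized load of the slow stages is below
$0.15$, yet for large $K$ the latency without a maximum batch size grows
exponentially. With $b_{\max}=1$, that is, without batching, Theorem
\ref{thm:cap} bounds the mean latency by $4.07n+1.05$ milliseconds.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have determined the order of growth of the latency in three classes of
dynamic batching pipelines. It is $n\log n$ for identical deterministic
stages. It is exponential under bounded random variation of the processing
times, and for deterministic pipelines that alternate sufficiently long
runs of fast stages with a slow stage. Single-server latency formulas
therefore cannot in general be added along a pipeline. An infinite maximum
batch size, although a good approximation for one server, changes the
order of growth for many.

Our lower bounds are asymptotic and their constants are not optimized, so
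they do not tell us at what depth the effect becomes visible in a real
system. Estimating that depth, and deciding which deterministic pipelines
with short runs have exponential latency, remain open.

\begin{thebibliography}{99}

\bibitem{AF}
N.~Alon and O.~N.~Feldheim, A note on general sliding window processes,
\emph{Electron. Commun. Probab.} 19 (2014). arXiv:1402.1975.

\bibitem{BBM}
F.~Baccelli, A.~Borovkov, and J.~Mairesse, Asymptotic results on infinite
tandem queueing networks, \emph{Probab. Theory Related Fields} 118 (2000),
365--405.

\bibitem{Boxma}
O.~J.~Boxma, On a tandem queueing model with identical service times at
both counters, I, \emph{Adv. Appl. Probab.} 11 (1979), 616--643.

\bibitem{BLC}
A.~Burchard, J.~Liebeherr, and F.~Ciucu, On superlinear scaling of network
delays, \emph{IEEE/ACM Trans. Netw.} 19 (2011), 1043--1056.

\bibitem{Chen}
F.~Chen, Z.~Drezner, J.~K.~Ryan, and D.~Simchi-Levi, Quantifying the
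bullwhip effect in a simple supply chain, \emph{Management Sci.} 46
(2000), 436--443.

\bibitem{InferLine}
D.~Crankshaw et al., InferLine: ML prediction pipeline provisioning and
management for tight latency objectives, arXiv:1812.01776.

\bibitem{Devata}
S.~Devata, R.~Singh, and S.~Adve, Serving compound inference systems on
datacenter GPUs, arXiv:2603.08797.

\bibitem{Friedman}
H.~D.~Friedman, Reduction methods for tandem queuing systems,
\emph{Oper. Res.} 13 (1965), 121--131.

\bibitem{HSW}
A.~E.~Holroyd, O.~Schramm, and D.~B.~Wilson, Finitary coloring,
\emph{Ann. Probab.} 45 (2017), 2867--2898.

\bibitem{Inoue}
Y.~Inoue, Queueing analysis of GPU-based inference servers with dynamic
batching: A closed-form characterization, \emph{Perform. Eval.} 147
(2021), 102183. arXiv:1912.06322.

\bibitem{Kelly}
F.~P.~Kelly, The throughput of a series of buffers,
\emph{Adv. Appl. Probab.} 14 (1982), 633--653.

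\bibitem{LBT}
J.-Y.~Le~Boudec and P.~Thiran, \emph{Network Calculus}, Lecture Notes in
Computer Science 2050, Springer, 2001.

\bibitem{Newell}
G.~F.~Newell and R.~B.~Potts, Maintaining a bus schedule, \emph{Proc. 2nd
Australian Road Research Board Conference} (1964), 388--393.

\bibitem{Takine}
T.~Takine, The gated-service M/GI/1 queue with single vacations and its
application to batch-service queues, arXiv:2604.10891.

\bibitem{Xu}
Y.~Xu, S.~Zhou, and Z.~Niu, SMDP-based dynamic batching for improving
responsiveness and energy efficiency of batch services, arXiv:2501.02181.

\end{thebibliography}

\end{document}
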